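# Counting the Components of a Gaussian Mixture Model from Fewer Samples than Components

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper has two aims. First, we show that the order of a one-dimensional Gaussian mixture model (GMM) with unknown variance can be estimated from fewer samples than there are components, even when the components overlap heavily. Suppose that the weights are at least $1/N$, the means are $d$-separated, and the standard deviation is at most $\sigma$. We construct a Fourier estimator that finds the order up to $\varepsilon N$ from $O(N\log^2(1/\varepsilon)/\log N)$ samples whenever $d\ge C(\varepsilon)\sigma/\sqrt{\log N}$. Up to an absolute constant, this many samples are needed even if every sample is labelled by its component. The variance and the sorted list of weights can be estimated from $O_\varepsilon(N/\log N)$ samples as well, whereas locating the means requires $Ne^{c\sigma^2/d^2}$.

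Second, we determine the resolution limit of the counting problem. It equals $\sigma\varepsilon^{-1/4}/\sqrt{\log N}$ up to a factor $O(\log^2(1/\varepsilon))$, and below it the sample complexity is a power of $N$ greater than one. For fixed $\sigma/d$, the rate $N/\log N$ persists when the components have different unknown variances. It also persists in every fixed dimension with an unknown common covariance.

**Keywords:** Gaussian mixture models, model order selection, computational resolution limit, support size estimation, sublinear sample complexity.

# 1 Introduction

In many applications of mixture models, the number of components is large and is itself the quantity of interest. In microscopy, the components are molecules and the samples are photons. In record linkage, the components are individuals and the samples are noisy records. The components may overlap, and many of them may produce no sample at all.

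Liu and Zhang [11] proposed to read the variance and the order of a GMM from Hankel matrices of the empirical characteristic function. Following the theory of line spectral estimation [10], they introduced a computational resolution limit for the order: a separation below which a given sample cannot reveal the number of components. For a fixed order $k$, a known variance and separation $d$, the revised version of [11] shows that the sample complexity scales as $d^{-(4k-4)}$. Gassiat and Naulet [4] determined the minimax error exponents for the exact order, in every dimension, when $d\sqrt{k}\le\sigma$.

A related line of work concerns the means. Locating them can require exponentially many samples in $k$ [13]. On the line, polynomially many suffice at separation of order $\sigma/\sqrt{\log k}$, and this threshold is optimal [12, 17]. All of these guarantees, for the order or for the means, use more samples than components.

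The situation is different when there is no noise. Valiant and Valiant [18] proved that the support size of a discrete distribution with masses at least $1/N$ can be estimated from $\Theta(N/\log N)$ samples. Wu and Yang [19] found the optimal dependence on the accuracy. These estimators, and their variants for sampling artifacts [3], count exact repetitions in the sample. Gaussian noise destroys all repetitions. Johndrow, Lum and Dunson [5] showed that matching samples to components fails unless the components are far apart. They observed in simulations that the population size may nevertheless be estimated well, and asked which functionals remain estimable.

We prove that the order, the variance and the sorted weights all remain estimable from $O(N/\log N)$ samples. This holds down to the separation $\sigma/\sqrt{\log N}$, up to a factor depending on the accuracy. To our knowledge, no guarantee with $o(N)$ samples was known for mixtures with arbitrary weights and overlapping components.

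## 1.1 Mathematical Model and Main Contributions

Let $g(x;\mu,t)$ be the Gaussian density with mean $\mu$ and variance $t$. We observe i.i.d. samples from

$$p(x)=\sum_{i=1}^k\pi_i\,g(x;\mu_i,s^2),\tag{1.1}$$

where $k$, $\pi_i$, $\mu_i$ and $s$ are unknown. We assume that, for known $N$, $d$ and $\sigma$,

$$\min_i\pi_i\ge \frac1N,\qquad \min_{i\ne j}|\mu_i-\mu_j|\ge d,\qquad 0<s\le\sigma .\tag{1.2}$$

The means are otherwise arbitrary, and $k\le N$. We call $\rho=\sigma/d$ the overlap ratio.

Let $n^*(N,\rho,\varepsilon)$ be the least sample size for which some estimator $\hat k$ satisfies

$$\mathbb P\big(|\hat k-k|\le\varepsilon N\big)\ge 0.9$$

for every mixture obeying (1.2). This is the criterion of [18, 19]. If $k$ is comparable to $N$, it asks for relative error $O(\varepsilon)$.

Our contributions are as follows.

- **Optimal counting.** If $\rho^2\le c\sqrt\varepsilon\log N/\log^4(1/\varepsilon)$, then
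$$n^*(N,\rho,\varepsilon)\asymp\frac{N}{\log N}\log^2\frac1\varepsilon ,$$
with absolute constants (Theorem 2.1). The estimator runs in polynomial time. A variant recovers the weights up to a permutation (Theorem 2.2).
- **The resolution limit.** If $C\sqrt\varepsilon\log N\le\rho^2\le\sqrt N$, then $n^*\ge Ne^{\rho^2/100}$ (Theorem 3.1). Locating the means requires this many samples as soon as $\rho$ exceeds an absolute constant (Theorem 3.2). So there is a range in which locating is polynomially harder than counting.
- **More general mixtures.** For fixed $\rho$ and $\varepsilon$, the sample complexity is still of order $N/\log N$ with unequal variances, and with an unknown common covariance in any fixed dimension (Theorem 4.1).

Several ingredients are borrowed.

- Demodulating the Fourier data by $e^{u\omega^2}$ to find the variance is the idea of [11].
- Polynomial approximation and its dual, moment matching, come from [9, 19].
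- Our exponential damping plays the role of the smoothing in [16].
- Averaging local correlations over space, without detecting individual sources, is familiar from cluster processes [15] and multi-target detection [1].

The main new ingredient is an Euler product whose factors are evaluated at different spatial resolutions. It allows statistics of degree about $\log N$ while paying the cost of deconvolution only $O_\varepsilon(1)$ times.

## 1.2 Paper organization

Section 2 presents the estimators and their guarantees. Section 3 describes the phase transition. Section 4 treats multiple variances and higher dimensions, and Section 5 lists open questions. The proofs are in Section 6.

# 2 Estimation from a sublinear number of samples

## 2.1 Notation and Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $\varepsilon$ is smaller than an absolute constant $\varepsilon_0$, and $N\ge N_0(\varepsilon)$. The notation $o(\cdot)$ refers to $N\to\infty$ with $\varepsilon$ fixed, uniformly over the mixtures considered.

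We rescale so that $d=1$ and $s\le\rho$. Since $\rho$ is only an upper bound, we may assume $\rho\ge1$ in this section. Put

$$g_t=g(\cdot\,;0,t),\qquad w_i=N\pi_i,\qquad \nu=\sum_iw_i\delta_{\mu_i},\qquad f=Np=\nu*g_{s^2},$$

with $g_0=\delta_0$. Let $\hat h(\omega)=\int h(x)e^{\iota\omega x}dx$, where $\iota$ is the imaginary unit. If $\hat h$ has compact support, define $h^v$ by $\widehat{h^v}(\omega)=e^{v\omega^2/2}\hat h(\omega)$. Then

$$h^v*f=h*g_{s^2-v}*\nu\qquad(0\le v\le s^2).\tag{2.1}$$

Fix an even smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and set

$$\tau=\log(1/\varepsilon),\quad \eta=\varepsilon^{10},\quad b=c_1\tau^{-1/2},\quad \Omega=C_1\tau,\quad \gamma(x)=e^{-x^2/(2b^2)} .$$

We use the band-limited kernels

$$\hat\kappa_0(\omega)=\hat\gamma(\omega)\chi(\omega/\Omega),\qquad \kappa(x)=\frac{6(x-\sin x)}{x^3}=3\int_0^1(1-\omega)^2\cos(\omega x)\,d\omega .$$

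For $j\ge1$, let $\ell_j$ be the largest power of two not exceeding $\min(j^{3/4},\rho)$, and let $\ell=\max_j\ell_j$. Define

$$\kappa_j(x)=\kappa(x/\ell_j),\qquad\varphi(x)=\kappa(x/\ell).$$

**Lemma 2.1.** *The absolute constants $c_1,C_1$ can be chosen so that the following hold.*

*(a) $\kappa$ is even and decreasing on $[0,\infty)$, with $\kappa(0)=1$ and $\kappa(x)\asymp(1+x^2)^{-1}$.*

*(b) $b^{-2}(1+x^2)\gamma(x)\le\eta^2\kappa(x)$ for $|x|\ge\frac12$. Moreover, $|\kappa_0-\gamma|+|\kappa_0''-\gamma''|\le\eta^2\kappa$ on $\mathbb R$.*

*(c) For $0\le t\le3\eta$, we have $\kappa*g_t\asymp\kappa$ and $|\kappa_0*g_t-\gamma|\le\varepsilon^9\kappa$.*

*(d) For $0\le v\le4\rho^2$ and $j\ge1$,*
$$|\kappa_0^v|+|(\kappa_0^v)''|\le e^{C\tau^2\rho^2}\kappa,\qquad|\kappa_j^v|\le Ce^{C\rho^2j^{-3/2}}\varphi .$$

The next lemma estimates nonlinear functions of local averages without bias. For an entire function $P$ with real Taylor coefficients, let $\bar P$ be obtained by replacing each coefficient by its absolute value.

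**Lemma 2.2.** *Let $\{X_a\}$ be a Poisson process on $\mathbb R^D$ whose intensity $\Lambda$ has total mass $n$. Let $\phi:\mathbb R^D\to[0,1]$ be integrable, and let $\mathbf h=(h_0,\dots,h_J)$ satisfy $|h_j|\le A_j\phi$. Suppose that $P(0)=0$ and*
$$\bar P(tA_0,\dots,tA_J)\le Be^{t/2}\qquad(t\ge0).$$
*Define*
$$Z(x)=\Big[\prod_a\big(1-\phi(x-X_a)+\mathbf h(x-X_a)\cdot\nabla\big)P\Big](0),\tag{2.2}$$
*where $\nabla$ acts on the variables of $P$. Then*
$$\mathbb EZ(x)=P\big((\mathbf h*\Lambda)(x)\big)\,e^{-(\phi*\Lambda)(x)},\qquad \operatorname{Var}\int Z\,dx\le16nB^2\|\phi\|_1^2 .$$

## 2.2 Estimation of the variance

The power spectrum of a separated measure is flat on average. We therefore look for the demodulation that flattens the empirical power spectrum. Let

$$Y_n(\omega)=\frac1n\sum_{a=1}^ne^{\iota\omega X_a},\qquad\psi(\omega)=(b^2\omega^2-1)\hat\kappa_0(\omega).$$

---

**Algorithm 1: Variance estimation**

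**Input:** samples $X_1,\dots,X_n$.

1. For $u\in\eta\mathbb Z\cap[0,2\rho^2]$, compute
$$\Psi_n(u)=\int\frac{n|Y_n(\omega)|^2-1}{n-1}\,e^{u\omega^2}\psi(\omega)\,d\omega .$$
2. Let $\hat u$ be the smallest grid point with $\Psi_n(\hat u)>0$, or $0$ if there is none.

**Output:** $v=\max(0,\hat u-2\eta)$.

---

**Proposition 2.1.** *Suppose that the means are $1$-separated, $k\le N$, $\tau^2\rho^2\le c\log N$ and $n\ge N/\log N$. Then, with probability $1-o(1)$,*
$$0\le s^2-v\le3\eta.\tag{2.3}$$

## 2.3 Estimation of the number of components

By Lemma 2.1, there is an absolute integer $C_0\ge1$ such that

$$C_0\,\kappa*g_t\ge\max\big(\mathbf 1_{[-1/2,1/2]},|\kappa_0*g_t|\big)\qquad(0\le t\le3\eta).\tag{2.4}$$

Put $L=\lceil\tau/\varepsilon\rceil$ and $L'=C_0L$. We call a real polynomial $G$ of degree $r$ *admissible* if

$$1\le r\le\varepsilon^{-2},\qquad G(0)=0,\qquad |yG'(y)|\le1\ \text{ on }[0,L'].$$

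For a weight scale $W\ge1$, we aim to estimate the sum of $G(w_i/W)$ over the components with $w_i\le L'W$.

We first write this sum as an integral over space. With $\Gamma(y)=yG'(y)$, define the polynomial

$$F(z)=\frac1{2\pi b^2}\int\Gamma(z\gamma(x))\,dx.\tag{2.5}$$

Since $\int\gamma^j=b\sqrt{2\pi/j}$, a check on monomials gives

$$\int F(y\gamma(x))\,dx=G(y).\tag{2.6}$$

Define the local masses

$$M_j(x)=W^{-1}(\kappa_j^v*f)(x),\qquad j\ge0 .$$

Under (2.3), $M_0$ is close to a sum of almost disjoint bumps $(w_i/W)\gamma(x-\mu_i)$. This suggests estimating $\int F(M_0)$.

However, $F$ is controlled only on $[0,L']$. A sample of size $N/\log N$ does not reveal where $M_0$ leaves this range. Suppressing those regions takes a polynomial of degree about $\log N$. If all its factors were evaluated at resolution $1$, each could amplify the noise by $e^{C\rho^2}$.

We instead evaluate the $j$-th factor at resolution $\ell_j$. Let

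$$\mathcal E=\prod_{j\ge1}\Big(1-\frac{M_j}{Lj^2}\Big)^2,\qquad H_R(t)=\sum_{j=R}^{2R}\binom{2R}{j}t^j(1-t)^{2R-j}.\tag{2.7}$$

The exponent $3/4$ in $\ell_j$ serves two purposes. The convergence of $\sum j^{-3/2}$ bounds the cost of deconvolution, and the convergence of $\sum\ell_j/j^2$ bounds the bias. Individual factors of $\mathcal E$ can be very large. Nevertheless $M_1\le M_2\le\cdots$, so the next lemma keeps the product bounded.

**Lemma 2.3.** *For every bounded nondecreasing sequence $0\le y_1\le y_2\le\cdots$,*
$$\prod_{j\ge1}\Big|1-\frac{y_j^2}{j^2}\Big|\le\min\Big(1,\frac1{\pi y_1}\Big).$$

Only finitely many of the $M_j$ are distinct, and $P=F(M_0)H_{3r}(\mathcal E)$ is an entire function of them. Let $\lambda=n/N$, and take a Poisson sample with intensity $\lambda f$. Let $Z$ be the statistic (2.2) with this $P$ and with

$$h_j=\frac{\kappa_j^v}{\lambda W},\qquad\phi=\frac{\varphi}{W}.$$

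Finally, set

$$\mathcal Z(G,W)=\int Z(x)\,dx.\tag{2.8}$$

For counting we use the Chebyshev polynomial $T_r$, as in [19]:

$$G_{\rm num}(y)=1-\frac{T_r\big(\frac{L'+1-2y}{L'-1}\big)}{T_r\big(\frac{L'+1}{L'-1}\big)},\qquad r=\lceil\tau\sqrt{L'}\rceil.\tag{2.9}$$

---

**Algorithm 2: Order estimation**

**Input:** $3n$ samples and the parameters $N,\rho,\varepsilon$.

1. Compute $v$ from the first $n$ samples by Algorithm 1.
2. Draw $n'\sim\mathrm{Poisson}(n)$. If $n'>2n$, return $0$. Otherwise take the next $n'$ samples as the Poisson sample.

**Output:** $\hat k=\mathcal Z(G_{\rm num},1)$.

---

**Theorem 2.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, if $0<\varepsilon<\varepsilon_0$, $N\ge N_0(\varepsilon)$ and*
$$0<\rho^2\le\frac{c\sqrt\varepsilon}{\log^4(1/\varepsilon)}\log N,\tag{2.10}$$
*then*
$$c\,\frac N{\log N}\log^2\frac1\varepsilon\le n^*(N,\rho,\varepsilon)\le C\,\frac N{\log N}\log^2\frac1\varepsilon .$$
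*The upper bound is attained by Algorithm 2, run with a constant multiple of $\varepsilon$, with success probability $1-o(1)$.*

**Remark 2.1.** If $k\asymp N$, a fraction $1-o(1)$ of the components contributes no sample. At the same time, (2.10) allows an unbounded number of means within one standard deviation.

## 2.4 Estimation of the weights

Varying $W$ in (2.8) estimates the number of weights above each level. This requires no lower bound on the weights. Let $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$ be the sorted weights, padded with zeros.

**Theorem 2.2.** *For every $\varepsilon\in(0,\varepsilon_0)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property for large $N$. Suppose that (1.1) has at most $N$ components, $d$-separated means, and $s^2\le c_\varepsilon d^2\log N$. From $C_\varepsilon N/\log N$ samples one can construct $\hat s^2$ and $\hat\pi_1\ge\hat\pi_2\ge\cdots$ such that, with probability $1-o(1)$,*
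$$|\hat s^2-s^2|\le\varepsilon d^2,\qquad\sum_j|\hat\pi_j-\pi_{(j)}|\le\varepsilon .$$

**Remark 2.2.** Under (1.2), counting the $\hat\pi_j$ above $1/(2N)$ gives $k$ up to $2\varepsilon N$. Hence the order $N/\log N$ in Theorem 2.2 is optimal for small $\varepsilon$.

## 2.5 Computational Complexity

We count the evaluation of a kernel as one operation. In Algorithm 2, the function $P$ has $O(\log\log N)$ variables, and Lemma 2.2 applies with $B\le N^{1/10}$ (Section 6.5).

By (6.2), derivatives of order above $10\log N$ can be dropped from (2.2). Thus $Z(x)$ is obtained by multiplying $n$ linear polynomials and truncating at degree $O(\log N)$. This takes $nN^{o(1)}$ operations.

The proof of Lemma 2.1(d) also applies to first derivatives, so $|Z|+|Z'|\le CB\sum_a\varphi(x-X_a)$. A Riemann sum with step $N^{-1/4}$, restricted to points within $N^{1/4}$ of a sample, therefore computes (2.8) up to $o(N)$. Including Algorithm 1, the total cost is $O(N^3)$.

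# 3 Phase transition in the counting problem

Condition (2.10) cannot be relaxed by more than its logarithmic factor.

**Theorem 3.1.** *If $0<\varepsilon<\varepsilon_0$, $N\ge N_0(\varepsilon)$ and $C\sqrt\varepsilon\log N\le\rho^2\le\sqrt N$, then*
$$n^*(N,\rho,\varepsilon)\ge Ne^{\rho^2/100}.$$
*This holds even if the variance is known.*

In the spirit of [10, 11], define the *resolution limit for counting* by

$$d_{\rm count}=\inf\{d:\ n^*(N,\sigma/d,\varepsilon)\le N\}.$$

Since $n^*$ is nondecreasing in $\rho$, Theorems 2.1 and 3.1 give the following.

**Corollary 3.1.** *For $0<\varepsilon<\varepsilon_0$ and $N\ge N_0(\varepsilon)$,*
$$\frac{c\,\sigma}{\varepsilon^{1/4}\sqrt{\log N}}\le d_{\rm count}\le\frac{C\,\sigma\log^2(1/\varepsilon)}{\varepsilon^{1/4}\sqrt{\log N}} .$$

The exponent $1/4$ has a simple origin. About $\varepsilon N$ light components can be placed between neighbours that are $1/\varepsilon$ times heavier. Detecting them takes statistics of degree $\varepsilon^{-1/2}$, and each degree costs a factor $e^{c\rho^2}$. Averaging over space gains a factor of at most $N$.

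We now compare counting with locating. Given a finite set of estimated means, call a true mean *missed* if no estimate is closer to it than $d/2$. Call an estimate *spurious* if no true mean is closer to it than $d/2$.

**Theorem 3.2.** *Let $N$ be large, $C\le\rho^2\le\sqrt N$ and $n\le Ne^{\rho^2/100}$. For every estimator based on $n$ samples, there is a mixture obeying (1.2) for which the expected number of missed or spurious means is at least $N/40$.*

**Remark 3.1.** Let $\rho^2=a\log N$, with $a>0$ small in terms of $\varepsilon$. Then the order, the variance and the sorted weights are estimable from $O_\varepsilon(N/\log N)$ samples, while the means require $N^{1+a/100}$.

# 4 Multiple variances and higher dimensions

Consider mixtures $\sum_i\pi_i\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^D$ with

$$\pi_i\ge1/N,\qquad|\mu_i-\mu_j|\ge d\ \ (i\ne j),\qquad0\preceq\Sigma_i\preceq\sigma^2I.$$

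**Theorem 4.1.** *Fix $D$, $\rho=\sigma/d$ and $\varepsilon\in(0,\varepsilon_0)$. Assume one of the following:*

*(i) $D=1$, and the variances are unknown and may all differ;*

*(ii) all components share one unknown covariance matrix.*

*Then the sample complexity of estimating $k$ up to $\varepsilon N$ is $\Theta(N/\log N)$ as $N\to\infty$. The constants may depend on $D$, $\rho$ and $\varepsilon$.*

The proof uses compactness, so it gives no explicit dependence on $\rho$.

# 5 Conclusion and Future Works

Down to a separation of order $\sigma/\sqrt{\log N}$, Gaussian noise of unknown variance changes the sample complexity of approximate counting by at most an absolute factor. Below the resolution limit, no sublinear estimator exists.

Several questions remain open. Corollary 3.1 leaves a gap of $\log^2(1/\varepsilon)$. We do not know the resolution limits in the two settings of Theorem 4.1, nor whether that theorem holds for unequal covariances when $D\ge2$. Finally, our results are asymptotic and the constants are not optimized, so a practical version of Algorithm 2 is still to be developed.

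# 6 Appendix

We use three classical facts about a real polynomial $Q$ of degree $r$ with $|Q|\le1$ on $[-1,1]$; see [2].

- Markov's inequality gives $|Q'|\le2r^2$ on $[-1,1]$.
- Chebyshev's bound gives $|Q(\pm(1+u))|\le T_r(1+u)\le\cosh(r\sqrt{2u})$ for $u\ge0$.
- Bernstein's bound gives $|Q(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^r$ for $z\in\mathbb C$.

## 6.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* (a) We have $\kappa'(x)=-6x^{-4}(2+\cos x)\,u(x)$, where
$$u(x)=x-\frac{3\sin x}{2+\cos x},\qquad u(0)=0,\qquad u'(x)=\Big(\frac{1-\cos x}{2+\cos x}\Big)^2\ge0 .$$
So $\kappa$ decreases on $[0,\infty)$. The other claims are immediate. They imply $\kappa*\kappa\le C\kappa$ and $\kappa*g_t\le C(1+t)\kappa$, and also $\kappa*g_t\ge c\kappa$ for $t\le1$.

(b) The first bound holds for small $c_1$, because $\gamma(x)=\varepsilon^{x^2/(2c_1^2)}$. For the second we use
$$\sup_x(1+x^2)|h(x)|\le\|\hat h\|_1+\|(\hat h)''\|_1.\tag{6.1}$$
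The function $\hat\kappa_0-\hat\gamma$ is supported in $|\omega|\ge\Omega$, and $\hat\gamma(\omega)=b\sqrt{2\pi}\,e^{-b^2\omega^2/2}$. Since $b^2\Omega^2=c_1^2C_1^2\tau$, the bound follows for large $C_1$.

(c) Write
$$\kappa_0*g_t-\gamma=(\kappa_0-\gamma)*g_t+\frac12\int_0^t\gamma''*g_u\,du .$$
Since $|\gamma''|\le Cb^{-2}\kappa$, this is at most $C(\eta^2+\eta b^{-2})\kappa\le\varepsilon^9\kappa$ in modulus.

(d) The first bound follows from (6.1), because $\hat\kappa_0$ is supported in $[-2\Omega,2\Omega]$. Next, $\kappa^v=\kappa*h$ with $\hat h=\chi e^{v\omega^2/2}$, and (6.1) gives $|h|\le Ce^{Cv}\kappa$. By scaling, $|\kappa_j^v|\le Ce^{Cv/\ell_j^2}\kappa_j$. Finally, $\kappa_j\le\varphi$ and $\rho^2/\ell_j^2\le4+4\rho^2j^{-3/2}$. ∎

*Proof of Lemma 2.2.* The function $\bar p(t)=\bar P(tA_0,\dots,tA_J)$ has nonnegative Taylor coefficients. Hence, for $l\ge1$,
$$\bar p^{(l)}(0)\le\frac{l!\,\bar p(2l)}{(2l)^l}\le e\sqrt l\,2^{-l}B\le2B.\tag{6.2}$$
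Moreover,
$$\big|(\mathbf h(y_1)\cdot\nabla)\cdots(\mathbf h(y_l)\cdot\nabla)P(0)\big|\le\phi(y_1)\cdots\phi(y_l)\,\bar p^{(l)}(0).$$
Expanding the product in (2.2), with $\phi_a=\phi(x-X_a)$, gives
$$|Z(x)|\le2B\prod_a\big((1-\phi_a)+\phi_a\big)=2B.$$

Adding a point $y$ to the sample changes $Z(x)$ by the same expression as (2.2), with the extra factor $-\phi(x-y)+\mathbf h(x-y)\cdot\nabla$. So the change is at most $4B\phi(x-y)$ in modulus. Since $Z=0$ for the empty sample, $Z$ is integrable, and adding a point changes $\int Z$ by at most $4B\|\phi\|_1$.

The Poincaré inequality for Poisson processes [8] states that $\operatorname{Var}U\le\int\mathbb E(D_yU)^2\Lambda(dy)$, where $D_yU$ is the change in $U$ caused by adding $y$. This gives the variance bound.

By the multivariate Mecke formula [8], the terms of (2.2) with $l$ derivatives have total expectation
$$e^{-(\phi*\Lambda)(x)}\,\frac1{l!}\big((\mathbf h*\Lambda)(x)\cdot\nabla\big)^lP(0).$$
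Summing over $l$ gives the formula for $\mathbb EZ(x)$. ∎

## 6.2 Proof of Lemma 2.3

Let $Q_j(y)=\prod_{i\le j}(1-y^2/i^2)$, with $Q_0=1$. For $j\ge0$ define

$$U_j(y)=\begin{cases}\prod_{i>j}(1-y^2/i^2),&0\le y\le j+\frac12,\\[2pt] 1/(\pi y|Q_j(y)|),&y\ge j+\frac12.\end{cases}$$

By Euler's product, the first expression equals $\sin(\pi y)/(\pi yQ_j(y))$. So the two expressions agree at $j+\frac12$, and $U_j$ is positive and decreasing.

We claim that, for $j\ge1$,
$$|1-y^2/j^2|\,U_j(y)\le U_{j-1}(y).$$
Equality holds for $y\le j-\frac12$ and for $y\ge j+\frac12$. In between, the left side equals $|\sin\pi y|\,U_{j-1}(y)$.

Put $a_j=U_j(y_j)\prod_{i\le j}|1-y_i^2/i^2|$. The claim gives $a_1\le U_0(y_1)$. Together with $U_{j-1}(y_j)\le U_{j-1}(y_{j-1})$, it also gives $a_j\le a_{j-1}$ for $j\ge2$.

Since $(y_j)$ is bounded, $U_j(y_j)\to1$. Hence the infinite product is at most $U_0(y_1)\le\min(1,1/(\pi y_1))$. ∎

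## 6.3 Proof of Proposition 2.1

Let $Q=\sum_i\pi_i^2\ge1/N$ and $I(\omega)=|\sum_i\pi_ie^{\iota\mu_i\omega}|^2$. Separation gives $\sup_x\sum_i\kappa(x-\mu_i)\le C$, and therefore
$$\sum_{i,j}\pi_i\pi_j\,\kappa(\mu_i-\mu_j)\le CQ.\tag{6.3}$$

**Step 1: the mean.** We have
$$\Psi(u):=\mathbb E\Psi_n(u)=\int I(\omega)e^{(u-s^2)\omega^2}\psi(\omega)\,d\omega .$$
The inverse Fourier transform of $\psi$ is
$$-b^2\kappa_0''-\kappa_0=-b^{-2}x^2\gamma+O(\eta^2\kappa).$$
By Lemma 2.1(b), it is $O(\eta^2\kappa(x))$ at $x=0$ and for $|x|\ge1$. Hence (6.3) gives $|\Psi(s^2)|\le C\eta^2Q$.

For $t=u-s^2$,
$$e^{-t/b^2}\Psi(u)-\Psi(s^2)=\int I(\omega)\big(e^{t(\omega^2-b^{-2})}-1\big)\psi(\omega)\,d\omega .$$
Wherever the integrand is nonzero, it has the sign of $t$. If $|t|\ge\eta$, its modulus is at least $\eta bI(\omega)$ on $[0,1/(2b)]$. For $1$-separated frequencies, the Montgomery–Vaughan inequality [14] states that $\int_0^TI\ge(T-2\pi)Q$. It follows that
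$$\operatorname{sign}(t)\,\Psi(u)\ge\tfrac15\eta Q\,e^{-\rho^2/b^2}\qquad(|t|\ge\eta).\tag{6.4}$$

**Step 2: the fluctuations.** $\Psi_n(u)$ is a U-statistic with kernel $K(X-X')$, where $K=-2\pi(b^2\kappa_0''+\kappa_0)^{2u}$. Let $A=e^{C\tau^2\rho^2}$ with $C$ large. Lemma 2.1(d) and (6.3) give
$$\|K\|_\infty\le A,\qquad\mathbb E|K(X-X')|\le AQ,\qquad\|K*p\|_\infty\le A\max_i\pi_i\le A\sqrt Q .$$
Therefore
$$\operatorname{Var}\Psi_n(u)\le\frac4n\,\mathbb E\big[(K*p)(X)^2\big]+\frac{2\,\mathbb E[K(X-X')^2]}{n(n-1)}\le CA^2Q^2\Big(\frac{\sqrt N}n+\frac N{n^2}\Big).$$

If the constant in the hypothesis is small, then $A^2e^{2\rho^2/b^2}\le N^{1/4}$. By (6.4), Chebyshev's inequality and a union bound, with probability $1-o(1)$ the statistic $\Psi_n(u)$ has the sign of $u-s^2$ at every grid point with $|u-s^2|\ge\eta$. In that case $s^2-\eta<\hat u<s^2+2\eta$, which gives (2.3). ∎

## 6.4 Bias and variance of the statistic (2.8)

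In this subsection $G$ is admissible, $W\ge1$, $v$ is a fixed number satisfying (2.3), and $\lambda L\rho\le1$.

**Lemma 6.1.** *On $[-\varepsilon^3,L']$ we have $|F|\le C\tau$, $|F'|\le C\varepsilon^{-3}$ and $|F''|\le C\varepsilon^{-6}$. For $z\in\mathbb C$,*
$$|F(z)|\le C\tau\big(7\max(1,|z|/L')\big)^r.\tag{6.5}$$

*Proof.* For $z\in[0,L']$, Markov's inequality gives $|\Gamma(z\gamma(x))|\le\min(1,2r^2\gamma(x))$. By (2.5) and Lemma 2.1(b), $|F|\le Cb^{-2}\le C\tau$ on $[0,L']$.

Chebyshev's bound extends this, up to a constant, to $[-L'/r^2,L']$. Since $r^2/L'\le\varepsilon^{-3}/\tau$, this interval contains $[-\varepsilon^3,L']$, and Markov's inequality gives the bounds on the derivatives. Bernstein's bound gives (6.5). ∎

If there is a mean with $|x-\mu_i|<\frac12$ and $w_i\le L'W$, put $y_W(x)=w_i\gamma(x-\mu_i)/W$. Otherwise put $y_W(x)=0$. Let $F_W^*=F(y_W)$. By (2.6) and Lemmas 2.1(b) and 6.1,

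$$\int F_W^*\,dx=\sum_{w_i\le L'W}\big(G(w_i/W)+e_i\big),\qquad|e_i|\le\varepsilon\,\frac{w_i}W.\tag{6.6}$$

If $G'(0)=0$, then $F'(0)=0$, and we also have $|e_i|\le\varepsilon^3(w_i/W)^2$.

**Proposition 6.1.** *There is a function $S\ge WM_1$, independent of $W$, with $\int S\le CN$, such that*
$$|\mathbb EZ-F_W^*|\le\frac{4S}{LW}|F_W^*|+C\tau\,\mathbf 1_{\{M_1>L\}}+C\varepsilon^6M_1\mathbf 1_{\{M_1\le L\}}.\tag{6.7}$$
*If $G'(0)=0$, then $\varepsilon^6M_1$ may be replaced by $\varepsilon^3M_1^2$. Moreover,*
$$\operatorname{Var}\mathcal Z(G,W)\le\frac{CnB^2\rho^2}{W^2},\qquad\log B=Cr\tau^2\rho^2+\frac{Cr^2}{\lambda L}.\tag{6.8}$$

*Proof.* **Step 1: the variance.** By Lemma 2.1(d), in Lemma 2.2 we may take
$$A_0=e^{C\tau^2\rho^2}/\lambda,\qquad A_j\le Ce^{C\rho^2j^{-3/2}}/\lambda\quad(j\ge1).$$
Put $u=t/(\lambda L)$. Cauchy's estimate and (6.5) give $\bar F(z)\le C\tau7^r(1+z/L)^r$ for $z\ge0$. Using $1+u\le e^{2\sqrt u}$, we get
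$$\bar F(tA_0)\le\exp\big(Cr\tau^2\rho^2+2r\sqrt u\big).$$
Next, $\prod_j(1+z/j^2)\le e^{\pi\sqrt z}$ for $z\ge0$. So the majorant of $\mathcal E$ at $t\mathbf A$ satisfies
$$\bar{\mathcal E}\le\prod_{j\ge1}\Big(1+\frac{Ce^{C\rho^2j^{-3/2}}u}{j^2}\Big)^2\le\exp\big(C\rho^2+C\sqrt u\big).$$
The majorant of $H_{3r}(\mathcal E)$ is at most $(1+2\bar{\mathcal E})^{6r}$. Hence
$$\bar P(t\mathbf A)\le\exp\Big(Cr\tau^2\rho^2+Cr\sqrt{t/(\lambda L)}\Big)\le Be^{t/2}.$$
Since $\|\varphi/W\|_1\le C\rho/W$, Lemma 2.2 gives (6.8). It also gives
$$\mathbb EZ=F(M_0)\,\Theta,\qquad\Theta=H_{3r}(\mathcal E)\,e^{-\lambda(\varphi*f)/W}.$$

**Step 2: the factor $\Theta$.** By (2.1) and Lemma 2.1(a), $0\le M_1\le M_2\le\cdots$. Lemma 2.3 then gives
$$0\le\mathcal E\le\min\Big(1,\frac L{\pi^2M_1}\Big).$$
We also have $1-\mathcal E\le2\sum_{j\ge1}M_j/(Lj^2)$. This follows from $\prod(1-u_j)\ge1-\sum u_j$ if the sum is at most $1$, and it is trivial otherwise.

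For $t\in[0,1]$ we have $H_R(t)=\mathbb P(\mathrm{Bin}(2R,t)\ge R)$. So $H_R(t)\le(4t)^R$ and $1-H_R(t)\le2(1-t)$. Define
$$S=\sum_{j\ge1}\frac{\kappa_j^v*f}{j^2}+\lambda L\,\varphi*f .$$
Then $\int S\le CN\big(\sum_j\ell_j/j^2+\lambda L\rho\big)\le CN$, and
$$0\le\Theta\le1,\qquad1-\Theta\le\frac{4S}{LW},\qquad\Theta\le\Big(\frac L{2M_1}\Big)^{3r}.\tag{6.9}$$

**Step 3: the bias.** We have
$$|\mathbb EZ-F_W^*|\le(1-\Theta)|F_W^*|+\Theta\,|F(M_0)-F_W^*| .$$
The first term is bounded by (6.9). For the second, note that $|M_0|\le C_0M_1$ by (2.4).

If $M_1>L$, then (6.5) and (6.9) give
$$\Theta|F(M_0)|\le C\tau\Big(\frac{7M_1}L\Big)^r\Big(\frac L{2M_1}\Big)^{3r}\le C\tau .$$
Also $|F_W^*|\le C\tau$ by Lemma 6.1.

If $M_1\le L$, then by (2.4) any mean with $|x-\mu_i|<\frac12$ has $w_i\le L'W$. Lemma 2.1(b) and (c) now give $|M_0-y_W|\le C\varepsilon^9M_1$. Thus $M_0$ and $y_W$ both lie in $[-\varepsilon^3,L']$, and Lemma 6.1 gives $|F(M_0)-F_W^*|\le C\varepsilon^6M_1$. If $F'(0)=0$, then $|F'|\le C\varepsilon^{-6}M_1$ between these two points, and the bound becomes $C\varepsilon^3M_1^2$. ∎

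## 6.5 Proof of Theorem 2.1

**Step 1: $G=G_{\rm num}$ is admissible.** Its degree satisfies $r\asymp\tau^{3/2}\varepsilon^{-1/2}$. The denominator in (2.9) is at least $\frac12e^{2r/\sqrt{L'}}$. Hence
$$|1-G|\le2\varepsilon^2\quad\text{on }[1,L'].\tag{6.10}$$
On this interval, Markov's inequality gives $|yG'|\le8r^2\varepsilon^2\le1$.

On $[0,1]$, write $1-G(y)=\prod_i(1-y/z_i)$, where all $z_i\ge1$. Then
$$yG'(y)=\sum_i\frac y{z_i}\prod_{j\ne i}\Big(1-\frac y{z_j}\Big).$$
This is the probability of exactly one success in independent trials, so it lies in $[0,1]$.

**Step 2: the upper bound.** Take $n=\lceil C_2\tau^2N/\log N\rceil$. If $C_2$ is large and the constant in (2.10) is small, then (6.8) gives $B\le N^{1/10}$. For large $N$ we also have $\lambda L\rho\le1$.

By Proposition 2.1, (2.3) holds with probability $1-o(1)$. Condition on such a $v$. Integrating (6.7) with $W=1$ gives
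$$\Big|\mathbb E\mathcal Z(G,1)-\int F_1^*\Big|\le\frac{C\tau N}L+C\varepsilon^6N\le C\varepsilon N .$$
All $w_i$ are at least $1$, and at most $N/L'\le\varepsilon N$ of them exceed $L'$. So (6.6) and (6.10) give $|\int F_1^*-k|\le C\varepsilon N$.

The variance in (6.8) is $o(N^2)$, and $\mathbb P(n'>2n)=o(1)$. Therefore $|\hat k-k|\le C\varepsilon N$ with probability $1-o(1)$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the upper bound.

**Step 3: the lower bound.** Consider distributions on the integers whose nonzero masses are at least $1/N$. By [19, Theorem 2], for $1/N\le\varepsilon'\le1/4$, estimating the support size with error less than $\varepsilon'N$ and probability $0.9$ requires $cN\log^2(1/\varepsilon')/\log N$ samples.

Adding independent $\mathcal N(0,\rho^2)$ noise to such samples produces samples from a mixture obeying (1.2), whose order is the support size. Taking $\varepsilon'=2\varepsilon$ proves the lower bound. ∎

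## 6.6 Proof of Theorem 2.2

It suffices to obtain error $C\varepsilon^{1/4}$. Replacing $N$ by $\lceil N/\varepsilon\rceil$, we may assume $k\le\varepsilon N$. The variance is given by Proposition 2.1, and we condition on (2.3).

**Step 1: a polynomial step function.** Let $q=\lceil\varepsilon^{-1/2}\rceil$ and $r=qL'$. Define
$$G_0(y)=\mathbb P\big(\mathrm{Bin}(r,y/L')\ge q\big),\qquad G=G_0/q .$$
On $[0,L']$ we have $yG'(y)=\mathbb P(\mathrm{Bin}(r,y/L')=q)\in[0,1]$. So $G$ is admissible, $G'(0)=0$, and $F\ge0$ on $[0,L']$. Since $G(y)\le\min(1,y)$, (2.5) gives
$$\int_0^\infty F_W^*(x)\frac{dW}W\le\int_0^{L'}F(z)\frac{dz}z=\frac1{2\pi b^2}\int G(L'\gamma(u))\,du\le C\tau.\tag{6.11}$$

On $[0,L']$, $G_0$ is the distribution function of $V=L'\cdot\mathrm{Beta}(q,r-q+1)$. We have
$$\mathbb EV^{-1}=\frac q{q-1},\qquad\mathbb EV^{-2}\le\frac{q^2}{(q-1)(q-2)} .$$
Hence, substituting $y=w/W$, for every $w>0$,
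$$\int_0^\infty\big|\mathbf 1_{\{w\le L'W\}}G_0(w/W)-\mathbf 1_{\{w>W\}}\big|\,dW\le\frac w{L'}+w\,\mathbb E|V^{-1}-1|\le C\varepsilon^{1/4}w.\tag{6.12}$$

**Step 2: the counting function.** Let $k(W)=\#\{i:w_i>W\}$ and $\hat k(W)=q\mathcal Z(G,W)$. Integrate the second form of (6.7) over $W$. By (6.11) and $WM_1\le S$, the result is at most
$$C(\tau/L+\varepsilon^3L)\,S(x)\le C\varepsilon S(x).$$
The errors $e_i$ in (6.6) integrate to at most $\varepsilon^3L'N$ in total. Multiplying by $q$ and using (6.12), we obtain
$$\int_1^N|\mathbb E\hat k(W)-k(W)|\,dW\le C\varepsilon^{1/4}N .$$

Choose $c_\varepsilon$ and $C_\varepsilon$ so that $B\le N^{1/10}$. By (6.8),
$$\mathbb E\int_1^N|\hat k(W)-\mathbb E\hat k(W)|\,dW\le Cq\sqrt n\,B\rho\log N=o(N).$$

**Step 3: the weights.** For $W\in[1,N]$, let $\tilde k(W)$ be the nonnegative integer nearest to $\hat k(W)$. Put $\tilde k(W)=0$ for other $W$. Let $N\hat\pi_j$ be the Lebesgue measure of $\{W:\tilde k(W)\ge j\}$.

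Since $N\pi_{(j)}$ is the measure of $\{W>0:k(W)\ge j\}$,
$$N\sum_j|\hat\pi_j-\pi_{(j)}|\le\int_0^\infty|\tilde k(W)-k(W)|\,dW\le\varepsilon N+2\int_1^N|\hat k(W)-k(W)|\,dW .$$
By Step 2, this is at most $C\varepsilon^{1/4}N$ with probability $1-o(1)$. ∎

## 6.7 Proofs of Theorems 3.1 and 3.2

We combine an alternating perturbation, of the kind used in [12, 13], with moment-matching priors as in [9, 19].

**Step 1: one block.** Take $s=\rho$, and let $m$ be the largest even integer not exceeding $\rho^2/20$. For $0\le j<3m$, put
$$c_j=2^{-m}\sum_{a=0}^{2m-1}\binom m{j-a}.$$
Then $0\le c_j\le1$, $c_j=1$ for $m\le j<2m$, and $\sum_j(-1)^jc_j=0$.

Call the $m/2$ even sites in $[m,2m)$ *optional*. Given $K\ge1$, put $w_j^0=0$ at the optional sites and $w_j^0=K+1$ at the other sites. For $\theta\in\{0\}\cup[1,K]$, give site $j$ the weight
$$w_j^0+\theta(-1)^jc_j .$$
Every weight is $0$ or at least $1$. The optional sites are occupied exactly when $\theta\ne0$. The total weight is $5m(K+1)/2$ for every $\theta$.

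After convolution with $g_{\rho^2}$, the block has density $f_0+\theta f_1$, where
$$f_1(x)=2^{-m}\sum_{a=0}^{2m-1}(-1)^a\sum_{l=0}^m(-1)^l\binom ml\,g_{\rho^2}(x-a-l).$$

For each $a$, let $a'\in\{a,a+1\}$ be odd, so that $f_0\ge g_{\rho^2}(\cdot-a')$. The map $y\mapsto g_{\rho^2}(\cdot-y)$ is entire with values in $L^2\big(dx/g_{\rho^2}(x-a')\big)$, and its norm is $e^{|y-a'|^2/(2\rho^2)}$.

The inner sum above is an average of the $m$-th derivative of this map over $y\in[a,a+m]$. By Cauchy's estimate on circles of radius $m$, its norm is at most $e^{2m^2/\rho^2}\le e^{m/10}$. Therefore, for large $m$,
$$\beta:=\int\frac{f_1^2}{f_0}\le\big(2m\,2^{-m}e^{m/10}\big)^2\le e^{-m}.\tag{6.13}$$

**Step 2: many blocks.** Place
$$J=\Big\lfloor\frac{2(N-1)}{5m(K+1)}\Big\rfloor\ge\frac N{3m(K+1)}$$
blocks on disjoint intervals of integers, with parameters $\theta_1,\dots,\theta_J$. Add one more component, at another integer, to bring the total weight to $N$. After division by $N$, this is a mixture obeying (1.2).

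Give the statistician a Poisson sample with $\lambda=e^{m/4}$, together with the block label of each point. With probability $1-o(1)$ the sample has more than $Ne^{\rho^2/100}$ points, so it suffices to prove the lower bounds in this experiment.

The blocks are now observed independently. For one block, the likelihood ratios $\mathcal L_\theta$ with respect to $\theta=0$ satisfy
$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=e^{\lambda\beta\theta\theta'}.\tag{6.14}$$

**Step 3: proof of Theorem 3.1.** Let $K=1/(36\varepsilon)-1$ and $r=\lfloor\sqrt{K-1}/2\rfloor$. Suppose that a polynomial of degree at most $r$ approximates $\mathbf 1_{\{0\}}$ within $\delta$ on $\{0\}\cup[1,K]$. Chebyshev's bound gives $1-\delta\le\delta\cosh1$, so $\delta\ge1/3$.

By the Hahn–Banach theorem, there is a signed measure on $\{0\}\cup[1,K]$ of total variation $1$ that annihilates these polynomials and has mass at least $1/3$ at $0$. Doubling its positive and negative parts gives the laws of two random variables $U,V$. They have equal moments up to order $r$, and
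$$\mathbb P(U=0)-\mathbb P(V=0)\ge2/3 .$$

For large $N$ we have $K^2\le e^{m/4}$. By (6.13) and (6.14),
$$\mathbb E_0\big(\mathbb E_U\mathcal L_U-\mathbb E_V\mathcal L_V\big)^2=\sum_{j>r}\frac{(\lambda\beta)^j}{j!}\big(\mathbb EU^j-\mathbb EV^j\big)^2\le2e^{-mr/2}.$$

Draw the $\theta_i$ as independent copies of $U$, or else as independent copies of $V$. The two laws of the data are within total variation distance $Ne^{-mr/4}$. This is $o(1)$, because $\rho^2\ge C\sqrt\varepsilon\log N$ gives $mr\ge8\log N$.

On the other hand, the expected orders under the two priors differ by at least $Jm/3\ge4\varepsilon N$. Their standard deviations are at most $m\sqrt J=o(N)$. An estimator with error at most $\varepsilon N$ and success probability $0.9$ would therefore distinguish the two laws, a contradiction.

**Step 4: proof of Theorem 3.2.** Take $K=1$, and let the $\theta_i$ be independent and uniform on $\{0,1\}$. By (6.13) and (6.14), the two laws of a block are within total variation distance $1/4$. So any guess of $\theta_i$ is wrong with probability at least $3/8$.

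For each optional site $j$, guess that it is occupied if an estimated mean lies in $(j-\frac12,j+\frac12)$. Each wrong guess gives a distinct missed or spurious mean. The expected number of wrong guesses is at least $\frac38\cdot Jm/2\ge N/32$.

There are at most $N$ guesses, so returning to a fixed sample size costs $o(N)$. This leaves at least $N/40$. ∎

## 6.8 Proof of Theorem 4.1

In this subsection, constants may depend on $D$ and $\rho$. We first need a uniqueness statement for infinite mixtures. Its proof counts sign changes along the heat flow, a device used for finite mixtures in [6].

**Lemma 6.2.** *Let $(\mu_j,t_j)$ be a nonempty family of distinct points of $\mathbb R\times[1,T]$. Assume that the number of $j$ with $\mu_j$ in a unit interval is bounded, and that the real numbers $a_j\ne0$ satisfy $|a_j|=O(1+\mu_j^2)$. Then $f=\sum_ja_jg(\cdot\,;\mu_j,t_j)$ does not vanish identically.*

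*Proof.* Here constants may depend on the family. Suppose that $f=0$, and fix an index, say $0$. For $t>0$, the series
$$u_t=\sum_{t_j>t}a_j\,g(\cdot\,;\mu_j,t_j-t)$$
converges locally uniformly. As $t\uparrow t_0$, the term $j=0$ diverges at $\mu_0$, while the sum of the other terms stays bounded there. So we can fix $t>0$, different from every $t_j$, and a compact interval $I$ on which $|u_t|\ge3$.

Let $f^R$ and $u^R$ be the partial sums of $f$ and $u_t$ over $|\mu_j|\le R$. Let $n_R=O(R)$ be the number of such indices. For large $R$,
$$|u^R|\ge2\ \text{ on }I,\qquad|f^R|\le e^{-cR^2}\ \text{ on }[0,1].$$

Gaussian convolution does not increase the number of sign changes of a finite signed measure [7]. Adding an atom increases it by at most two. We can build $f^R$ by adding the atoms $a_j\delta_{\mu_j}$ in order of decreasing $t_j$ and running the heat flow in between. When the remaining time is $t$, the current function is $u^R$.

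At that moment we may add any continuous function $w$ supported in $I$ with $|w|\le1$, without changing any sign. Hence $f^R+g_t*w$ has at most $2n_R$ sign changes.

Let $q=2n_R+1$. Let $\zeta$ be a convolution of $q+2$ uniform densities of equal width, supported in $I$. Then $\|\zeta^{(l)}\|_\infty\le(Cq)^{l+1}$ for $l\le q$. With $x_l=(l-\frac12)/q$, put
$$w(y)=\alpha\,e^{y^2/(2t)}\prod_{l=1}^q(-t\partial_y-x_l)\,\zeta(y).$$
We have $|w|\le1$ for $\alpha=(Cq)^{-q-1}$. Integration by parts gives
$$(g_t*w)(x)=\alpha\,g_t(x)\prod_{l=1}^q(x-x_l)\int e^{xy/t}\zeta(y)\,dy .$$

At the points $0,1/q,\dots,1$, this function alternates in sign and has modulus at least $e^{-Cq\log q}$. For large $R$ this exceeds $e^{-cR^2}$. So $f^R+g_t*w$ has at least $q>2n_R$ sign changes, a contradiction. ∎

*Proof of Theorem 4.1.* The lower bound follows as in Section 6.5. For the upper bound, take $d=1$.

**Step 1: configurations.** A *configuration* is a measure $\xi=\sum_jw_j\delta_{(\mu_j,\Sigma_j)}$, possibly zero or infinite, with $w_j\ge1$, $1$-separated means and $0\preceq\Sigma_j\preceq\rho^2I$. In case (ii) we require all $\Sigma_j$ to be equal. Put
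$$f_\xi=\sum_jw_j\mathcal N(\mu_j,\Sigma_j),\qquad\phi(x)=(1+|x|)^{-D-1},$$
and
$$M(\xi)=\int\phi\,df_\xi\asymp\sum_jw_j\phi(\mu_j).$$

For $L\ge1$, the set $\mathcal X=\{\xi:M(\xi)\le L\}$ is compact in the vague topology. For $h\in C_c(\mathbb R^D)$, the *feature* $\xi\mapsto\int h\,df_\xi$ is continuous on $\mathcal X$, because Gaussian tails are $o(\phi)$.

**Step 2: the features separate the points of $\mathcal X$.** Suppose that $f_\xi=f_{\xi'}$. In case (i), convolve the difference with $g_1$ and apply Lemma 6.2 to get $\xi=\xi'$.

In case (ii), the identity reads $\nu*\mathcal N(0,\Sigma)=\nu'*\mathcal N(0,\Sigma')$ for tempered atomic measures $\nu,\nu'$. Write $\Sigma-\Sigma'=A-A'$, where $A,A'\succeq0$ have orthogonal ranges. Cancelling a common Gaussian factor in the Fourier transforms gives
$$\nu*\mathcal N(0,A)=\nu'*\mathcal N(0,A').$$
The right side is carried by countably many translates of the range of $A'$. If $A\ne0$, the left side gives each of them mass zero, so both sides vanish. The case $A'\ne0$ is symmetric, and if $A=A'=0$ then $\nu=\nu'$. In every case $\xi=\xi'$.

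**Step 3: polynomial approximation.** Fix a nonnegative $\alpha\in C_c(\mathbb R^D)$ with integral $1$, and put $F^*(\xi)=\sum_j\alpha(\mu_j)$. This function is bounded by separation. It is continuous on $\mathcal X$ because $w_j\ge1$.

Choose $h_0\in C_c$ with $0\le h_0\le\phi$ such that $M_0(\xi)=\int h_0\,df_\xi$ is at least some $c>0$ whenever $F^*(\xi)\ne0$. By the Stone–Weierstrass theorem, $F^*/\max(M_0,c)$ is within $1/L$ on $\mathcal X$ of a polynomial in finitely many features. Multiplying by $M_0$ gives a polynomial $F$ in the features, without constant term, such that
$$|F-F^*|\le M/L\quad\text{on }\mathcal X .$$

Every feature is bounded by a multiple of $M$. So there is an integer $R$ such that $|F|\le(2M/L)^R$ outside $\mathcal X$.

**Step 4: the estimator.** Define $\mathcal E$ by (2.7) with $M_j=M$ for all $j\ge1$, and let $P=F\cdot H_R(\mathcal E)$. The bounds on $\mathcal E$ and $H_R$ in the proof of Proposition 6.1 show that, for every configuration with $M<\infty$,
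$$|Pe^{-\lambda M}-F^*|\le C(1/L+\lambda)M .$$

Apply this to the given mixture, with weights $w_i=N\pi_i$ and translated by $-x$, and integrate over $x$. The integral of $F^*$ is $k$, and the integral of $M$ is $N\|\phi\|_1$. Hence the estimator $\int Z$ of Lemma 2.2 has bias at most $C(1/L+\lambda)N$. Fix $L$ so that $C/L\le\varepsilon/2$.

Its kernels are those of the features and of $M$, divided by $\lambda$. For some $C'=C'(D,\rho,\varepsilon)$, the majorant in Lemma 2.2 therefore satisfies
$$\bar P(t\mathbf A)\le C'e^{C'\sqrt{t/\lambda}}\le C'e^{C'^2/(2\lambda)}e^{t/2}.$$
Take $\lambda=5C'^2/\log N$. Then $B=C'N^{1/10}$, so the variance is $o(N^2)$. The estimator is thus within $\varepsilon N$ of $k$ with probability $1-o(1)$, and it uses $O(N/\log N)$ samples. ∎

# References

[1] T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer. Multi-target detection with application to cryo-electron microscopy. *Inverse Problems*, 35(10):104003, 2019.

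[2] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[3] E. Chien, O. Milenkovic, and A. Nedich. Support estimation with sampling artifacts and errors. arXiv:2006.07999, 2020.

[4] É. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

[5] J. E. Johndrow, K. Lum, and D. B. Dunson. Theoretical limits of record linkage and microclustering. arXiv:1703.04955, 2017.

[6] A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. In *STOC*, pages 553–562, 2010.

[7] S. Karlin. *Total Positivity, Vol. I*. Stanford University Press, 1968.

[8] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[9] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

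[10] P. Liu and H. Zhang. A theory of computational resolution limit for line spectral estimation. *IEEE Transactions on Information Theory*, 67(7):4812–4827, 2021.

[11] X. Liu and H. Zhang. A Fourier approach to the parameter estimation problem for one-dimensional Gaussian mixture models. arXiv:2404.12613, 2024. Revised as *Model selection and parameter estimation of one-dimensional Gaussian mixture models*.

[12] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *STOC*, pages 821–830, 2015.

[13] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. In *FOCS*, pages 93–102, 2010.

[14] H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society (2)*, 8:73–82, 1974.

[15] J. Neyman and E. L. Scott. Statistical approach to problems of cosmology. *Journal of the Royal Statistical Society, Series B*, 20(1):1–43, 1958.

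[16] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113(47):13283–13288, 2016.

[17] M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, and M. Zaheer. A Fourier approach to mixture learning. In *NeurIPS*, 2022.

[18] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, pages 685–694, 2011.

[19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883, 2019. Theorem numbering as in arXiv:1504.01227.
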